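# Generalized sparsity and restricted isometry property: A short proof by monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Junge and Lee established the restricted isometry property (RIP) of random group structured measurements on sparsity models given by a Banach space whose dual has type 2. Their theorem covers finite-dimensional models as well as vector-valued measurements on function lattices, and its proof rests on entropy estimates in a supremum norm. We give a short proof that needs no such estimate. The gradient of the sum of fourth powers of the measurements is a monotone map into the dual space, and its monotonicity controls the increments of the relevant random process. Maurey's sampling argument can therefore be applied in the dual space, where type 2 is assumed. The inequalities of Hoeffding and Chebyshev finish the proof. The argument also lowers the logarithmic factors and removes one hypothesis.

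**Keywords** – Restricted isometry property, sparsity, type 2, empirical method, Banach lattice. **Mathematics Subject Classification** – 46B09, 46B42, 94A20.

## 1 Introduction

A linear map $A$ is said to have the *restricted isometry property* (RIP) with distortion $\delta$ on a set $\Gamma$ when $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for every $x\in\Gamma$. Junge and Lee [10, 11] proved RIP for a large family of sets $\Gamma$, with $A$ obtained by sampling a group orbit. The purpose of this paper is to prove their theorem by elementary means.

The setting is as follows. Let $H$ be $\ell_2^N$ or $L_2[0,1]$. Let $X\subset H$ be a Banach space whose unit ball $K$ lies in that of $H$. On $L_2[0,1]$ we fix a seminorm
$$\|x\|_{2,w}=\Big(\sum_{k\in\mathbb Z}w_k|\hat x[k]|^2\Big)^{1/2},\qquad w_k\ge0 .$$
On $\ell_2^N$ the same symbol denotes the Euclidean norm. A vector $x$ is *$(K,s)$-sparse* if $\|x\|_X\le\sqrt s\,\|x\|_{2,w}$. The geometry of $X$ enters through one constant.

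**Definition 1.1** (Type 2). *The type 2 constant $T_2(Y)$ of a Banach space $Y$ is the least $T$ such that*
$$\mathbb E\Big\|\sum_j\varepsilon_jy_j\Big\|_Y^2\le T^2\sum_j\|y_j\|_Y^2$$
*for all finite families $(y_j)$ in $Y$, where the $\varepsilon_j$ are independent uniform signs. The space has type 2 if this constant is finite.*

The size of a measurement map $u:X\to\ell_2^d$ is described by
$$\alpha(u)=\Big\|\Big(\sum_{l=1}^d|u^*(e_l)|^2\Big)^{1/2}\Big\|_{X^*}$$
when $X$ is a Banach lattice. For a scalar measurement $u=\langle\eta,\cdot\rangle$ on any $X$, we put $\alpha(u)=\|\eta\|_{X^*}$.

**Theorem 1.2** (A strengthened form of [11, Theorems 1.3, 1.7 and 5.1]). *Let $\sigma$ be a continuous orthogonal or unitary representation of a group $G$ on $H$, and let $g_1,\dots,g_m\in G$ be independent and Haar distributed. Let $u:X\to\ell_2^d$ be bounded and linear. Assume that: i) $X^*$ has type 2; ii) $X$ is a Banach lattice, or else $H=\ell_2^N$ and $d=1$; iii) $\sigma(g)K=K$ for all $g\in G$; iv) $\mathbb E\|u(\sigma(g_1)x)\|_2^2=\|x\|_{2,w}^2$ for all $x\in X$. Let $s>0$ and $\delta,\zeta\in(0,1)$. If*
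$$m\ge c\,\delta^{-2}s\,\Big\{T_2(X^*)^2(1+\ln m)^2\big(1+\ln(md)\big)+\ln(\zeta^{-1})\Big\}\,\alpha(u)^2, \tag{1}$$
*where $c$ is a numerical constant, then with probability at least $1-\zeta$*
$$\sup_{\substack{\|x\|_X\le\sqrt s\\ \|x\|_{2,w}=1}}\Big|\frac1m\sum_{j=1}^m\|u(\sigma(g_j)x)\|_2^2-\|x\|_{2,w}^2\Big|\le\delta .$$

In [11] the logarithmic factor multiplying $T_2(X^*)^2$ is the larger quantity $(1+\ln m)^5(1+\ln d)^5$. The infinite-dimensional statements there also require $\sigma(g)$ to commute with pointwise operations. Thus Theorem 1.2 contains all three cited theorems. Its proof has two parts, which we describe next.

### 1.1 RIP of incoherent random operators

The main argument does not involve the group. It uses only the following property of a measurement.

**Definition 1.3** (Incoherence). *An operator $v:X\to\ell_2^d$ is $(\mu,n)$-incoherent if $v^*(B_2^d)$ lies in the convex hull of at most $n$ elements of $X^*$, each of norm at most $\mu$.*

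Such an operator has norm at most $\mu$. A real functional $\eta$ is $(\|\eta\|_{X^*},2)$-incoherent, with the elements $\pm\eta$. A complex functional is $(\sqrt2\|\eta\|_{X^*},4)$-incoherent, with the elements $(\pm1\pm\mathrm i)\eta$.

**Theorem 1.4.** *Let $X$ be any separable Banach space whose dual has type 2. Let $v_1,\dots,v_m$ be independent copies of a random operator $v:X\to\ell_2^d$, every realization of which is $(\mu,n)$-incoherent. Let $s>0$ and $\delta,\zeta\in(0,1)$. If*
$$m\ge c\,\delta^{-2}s\mu^2\Big\{T_2(X^*)^2(1+\ln m)^2\ln(2mn)+\ln(\zeta^{-1})\Big\}, \tag{2}$$
*then with probability at least $1-\zeta$*
$$\sup_{\substack{\|x\|_X\le\sqrt s\\ \mathbb E\|vx\|_2^2=1}}\Big|\frac1m\sum_{j=1}^m\|v_jx\|_2^2-1\Big|\le\delta. \tag{3}$$

The difficulty in a result of this kind is to cover the set of vectors $(\|v_jx\|_2^2)_j$ by few Euclidean balls. Following Rudelson and Vershynin [16], Junge and Lee bound the distance between two such vectors by a multiple of $\max_j\|v_j(x-y)\|_2$. They must then estimate the entropy numbers of an operator from $X$ into $\ell_\infty^m(\ell_2^d)$, although the type assumption concerns $X^*$. These estimates are combined with a generic chaining tail bound [6] and a recursive inequality for moments.

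We work instead with the map $\Psi(x)=2\sum_j\|v_jx\|_2^2\,v_j^*v_jx$ from $X$ to $X^*$. A one-line identity gives
$$\sum_j\big(\|v_jx\|_2^2-\|v_jy\|_2^2\big)^2\le\langle\Psi(x)-\Psi(y),\,x-y\rangle .$$
It is therefore enough to approximate $\Psi(x)$ in $X^*$. The same identity places $\Psi(x)-\Psi(y)$ in a small multiple of a polytope with few vertices, and sampling these vertices provides the approximation.

The closest earlier arguments also pass through covering numbers in a supremum norm. Guédon, Mendelson, Pajor and Tomczak-Jaegermann [8] obtain them from Carl's inequality [4] and the duality of entropy numbers [2]. Using majorizing measures they reach a single logarithm, but they assume that $X$ is 2-uniformly convex. The recent work [5] on higher powers likewise uses uniform convexity and entropy duality. For real scalar measurements, a lemma of Srebro, Sridharan and Tewari [17] yields an expectation bound of the same order as Proposition 2.1 below, so we do not claim the exponent 3 as new in that case. Their covering numbers come from the combinatorial theory of fat-shattering dimension [1]. The proof given here needs no entropy duality, combinatorial dimension, majorizing measure or concentration inequality for suprema. For the particular case of flat orthogonal matrices on the $\ell_1$ model, sharper logarithmic factors are obtained in [3] by an entropic descent argument.

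Several ingredients of our proof are classical. The use of $\Psi$ is a nonlinear version of Tomczak-Jaegermann's argument [18], which iterates the identity $\|Ax-Ay\|_2^2=\langle A^*A(x-y),x-y\rangle$ over scales. The pairing above is equivalent to the square of the quasi-metric used in [8, 9]. The sampling argument is Maurey's [15], the summation over scales is ordinary chaining [7], and the comparison with a second sample is due to Vapnik and Chervonenkis [19]. The step that appears to be new is the application of Maurey's argument to increments of $\Psi$, in Lemmas 2.2 and 2.3.

### 1.2 Vector-valued measurements on lattices

For scalar measurements, Theorem 1.2 is a special case of Theorem 1.4. The vector-valued case needs one more fact, which does not involve type.

**Lemma 1.5.** *Every bounded operator $u$ from a Banach lattice to $\ell_2^d$ is $(3\alpha(u),8d^4)$-incoherent.*

We prove it by a crude form of Kashin's representation [12], constructed by repeated truncation as in Lyubarskii and Vershynin [14].

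### 1.3 Notation

The letters $c$ and $C$ denote positive numerical constants. We write $B_X$ and $B_2^d$ for the unit balls of $X$ and $\ell_2^d$, and $e_1,\dots,e_d$ for the standard basis. Inner products are linear in the second variable, and $v^*z$ is the functional $x\mapsto\langle z,vx\rangle$. We assume $X\ne\{0\}$ and abbreviate $T=T_2(X^*)\ge1$.

In Sections 2 and 3 all spaces are regarded as real. This loses nothing, since $h\mapsto\operatorname{Re}h$ is a real-linear isometry from the complex dual onto the real dual, and so preserves both $T$ and incoherence.

## 2 Partitioning a sparsity model by a monotone map

This section contains the main step. Fix $(1,n)$-incoherent operators $v_1,\dots,v_{2m}:X\to\ell_2^d$ and a number $R>0$. Define
$$S=\Big\{x\in B_X:\ \sum_{j=1}^{2m}\|v_jx\|_2^2\le R^2\Big\},\qquad Q(x)=\sum_{j=1}^m\varepsilon_j\big(\|v_jx\|_2^2-\|v_{m+j}x\|_2^2\big). \tag{4}$$
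Only the signs $\varepsilon_j$ are random here.

**Proposition 2.1.** *For every $t\ge0$,*
$$\mathbb P\Big\{\sup_{x\in S}|Q(x)|>CR\Big(T(1+\ln m)\sqrt{\ln(2mn)}+\sqrt t\Big)\Big\}\le\frac{e^{-t}}2 .$$

By incoherence there is a set $F\subset B_{X^*}$ of at most $2mn$ elements whose convex hull contains every $v_j^*(B_2^d)$. In particular $0\in\operatorname{conv}F$. Put
$$\Psi(x)=2\sum_{j=1}^{2m}\|v_jx\|_2^2\,v_j^*v_jx\in X^*,\qquad D(x,y)=\langle\Psi(x)-\Psi(y),\,x-y\rangle .$$
The first lemma shows that $D$ controls the increments of both $Q$ and $\Psi$.

**Lemma 2.2.** *Let $\rho>0$, and let $x,y\in S$ satisfy $D(x,y)\le\rho^2$. Then*
$$\sum_{j=1}^{2m}\big(\|v_jx\|_2^2-\|v_jy\|_2^2\big)^2\le\rho^2\qquad\text{and}\qquad\Psi(x)-\Psi(y)\in3R\rho\,\operatorname{conv}F .$$

*Proof.* Write $a_j=v_jx$ and $b_j=v_jy$, and set $p_j=\|a_j\|_2^2+\|b_j\|_2^2$ and $q_j=\|a_j\|_2^2-\|b_j\|_2^2$. Then $\Psi(x)-\Psi(y)=\sum_jv_j^*z_j$, where
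$$z_j=2\|a_j\|_2^2\,a_j-2\|b_j\|_2^2\,b_j=p_j(a_j-b_j)+q_j(a_j+b_j). \tag{5}$$
Taking inner products with $a_j-b_j$ gives
$$D(x,y)=\sum_j\big(p_j\|a_j-b_j\|_2^2+q_j^2\big), \tag{6}$$
which proves the first assertion. By (5), (6) and the Cauchy–Schwarz inequality,
$$\sum_j\|z_j\|_2\le\Big(\sum_j\big(p_j+\|a_j+b_j\|_2^2\big)\Big)^{1/2}D(x,y)^{1/2}\le\Big(3\sum_jp_j\Big)^{1/2}\rho\le3R\rho .$$
Since $v_j^*z_j\in\|z_j\|_2\operatorname{conv}F$ and $0\in\operatorname{conv}F$, the second assertion follows. $\square$

We say that $P\subset S$ has *size at most $\rho$* if $D(x,y)\le\rho^2$ for all $x,y\in P$. No triangle inequality for $D$ will be needed.

**Lemma 2.3.** *Let $P\subset S$ have size at most $\rho$, and let $r\ge(100\,TR/\rho)^2$ be an integer. Then $P$ can be partitioned into at most $(2mn)^r$ sets of size at most $\rho/2$.*

*Proof.* We first recall Maurey's argument. Given $h\in\operatorname{conv}F$, take independent, identically distributed $F$-valued variables $Y_1,\dots,Y_r,Y_1',\dots,Y_r'$ with mean $h$. By Jensen's inequality, symmetry and type 2,
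$$\mathbb E\Big\|h-\frac1r\sum_iY_i\Big\|_{X^*}\le\frac1r\,\mathbb E\Big\|\sum_i(Y_i'-Y_i)\Big\|_{X^*}\le\frac2r\,\mathbb E\Big\|\sum_i\varepsilon_iY_i\Big\|_{X^*}\le\frac{2T}{\sqrt r}.$$
Hence $h$ is within $2T/\sqrt r$ of the average of some $r$-tuple from $F$.

Fix $x_0\in P$. For each $x\in P$, Lemma 2.2 shows that $(\Psi(x)-\Psi(x_0))/(3R\rho)$ belongs to $\operatorname{conv}F$. Assign to $x$ an $r$-tuple that approximates this functional as above, and partition $P$ according to the assigned tuple. There are at most $(2mn)^r$ parts. If $x$ and $y$ lie in the same part, then
$$D(x,y)\le\|\Psi(x)-\Psi(y)\|_{X^*}\,\|x-y\|_X\le3R\rho\cdot\frac{4T}{\sqrt r}\cdot2\le\frac{\rho^2}4 .\qquad\square$$

*Proof of Proposition 2.1.* Let $\rho_k=4R\,2^{-k}$ and $L=\lceil625T^2\rceil\ln(2mn)$. For $x\in S$ we have $\|\Psi(x)\|_{X^*}\le2\sum_j\|v_jx\|_2^3\le2R^2$. Thus $D\le8R^2$ on $S\times S$, and $S$ has size at most $\rho_0$.

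Start with $\mathcal P_0=\{S\}$. Obtain $\mathcal P_{k+1}$ by applying Lemma 2.3 to every cell of $\mathcal P_k$, with $\rho=\rho_k$ and $r=4^k\lceil625T^2\rceil$. The cells of $\mathcal P_k$ have size at most $\rho_k$, and their number is at most
$$\exp\big(L(1+4+\dots+4^{k-1})\big)\le\exp(4^kL/3).$$
Choose a point in each cell, taking $0$ for $\mathcal P_0$. Let $\pi_kx$ be the chosen point of the cell of $\mathcal P_k$ that contains $x$.

Suppose that $D(x,y)\le\rho^2$. By Lemma 2.2, $Q(x)-Q(y)=\sum_{j\le m}\varepsilon_j(q_j-q_{m+j})$ has coefficients whose squares sum to at most $2\rho^2$. The Cauchy–Schwarz and Hoeffding inequalities give
$$|Q(x)-Q(y)|\le\sqrt{2m}\,\rho,\qquad\mathbb P\big\{|Q(x)-Q(y)|>2\rho\sqrt\tau\big\}\le2e^{-\tau}\quad(\tau>0). \tag{7}$$

The points $\pi_kx$ and $\pi_{k-1}x$ lie in one cell of $\mathcal P_{k-1}$, and both are determined by the cell of $x$ in $\mathcal P_k$. Apply (7) to each such pair with $\tau=4^kL+t$. Since $L\ge1$, the total failure probability is at most
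$$\sum_{k\ge1}2\exp\big(4^kL/3-4^kL-t\big)\le e^{-t}/2 .$$
Outside this event, for all $x\in S$ and $k\ge1$,
$$|Q(\pi_kx)-Q(\pi_{k-1}x)|\le2\rho_{k-1}\sqrt{4^kL+t}\le16R\big(\sqrt L+2^{-k}\sqrt t\big).$$

Let $k_0=\lceil\log_4m\rceil\le1+\ln m$. The first bound in (7) gives $|Q(x)-Q(\pi_{k_0}x)|\le\sqrt{2m}\,\rho_{k_0}\le6R$. As $Q(\pi_0x)=0$, summation over $k\le k_0$ yields
$$\sup_{x\in S}|Q(x)|\le6R+16R\big(k_0\sqrt L+\sqrt t\big),$$
which is the asserted bound. $\square$

## 3 RIP of incoherent random operators

We deduce Theorem 1.4 by comparing the sample with an independent one. A vector that violates RIP can be rescaled into the set $S$ of (4), so no preliminary bound on the empirical energy is required.

*Proof of Theorem 1.4.* Replacing $\|\cdot\|_X$ by $\mu\|\cdot\|_X$ and $s$ by $s\mu^2$, we may assume that $\mu=1$. Take further independent copies $v_{m+1},\dots,v_{2m}$ of $v$. Define $S$ and $Q$ by (4) with $R^2=m/s$, and put
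$$Z=\sup_{x\in S}\Big|\sum_{j=1}^m\big(\|v_jx\|_2^2-\|v_{m+j}x\|_2^2\big)\Big| .$$
Separability makes $Z$ and the supremum in (3) measurable. (For $Z$, take the supremum over $B_X$ after dividing by $\max\{1,R^{-2}\sum_{j\le2m}\|v_jx\|_2^2\}$.)

Fix $v_1,\dots,v_m$ for which (3) fails. Choose $x$ with $\|x\|_X\le\sqrt s$ and $\mathbb E\|vx\|_2^2=1$ such that $|a-1|>\delta$, where
$$a=\frac1m\sum_{j=1}^m\|v_jx\|_2^2,\qquad a'=\frac1m\sum_{j=1}^m\|v_{m+j}x\|_2^2 .$$
Since $\|vx\|_2^2\le s$, the variable $a'$ has mean $1$ and variance at most $s/m$. Condition (2) ensures that $m\ge8s\delta^{-2}$. By Chebyshev's inequality, $|a'-1|\le\delta/2$ with probability at least $1/2$.

When this happens, $|a-a'|>\delta/2$, and the number $\lambda=3+|a-a'|$ is at least $\max\{1,a+a'\}$. Hence $x/\sqrt{\lambda s}$ belongs to $S$, and
$$Z\ge R^2\,\frac{|a-a'|}{3+|a-a'|}>\frac{\delta R^2}7 .$$
Integrating over the first sample, we obtain
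$$\mathbb P\{(3)\text{ fails}\}\le2\,\mathbb P\{Z>\delta R^2/7\}. \tag{8}$$

Exchanging $v_j$ with $v_{m+j}$ for any set of indices $j$ changes neither $S$ nor the joint law of the operators. Thus $Z$ has the same law as $\sup_S|Q|$, with signs independent of the operators. For $c$ large enough, (2) gives
$$\frac{\delta R^2}7\ge CR\Big(T(1+\ln m)\sqrt{\ln(2mn)}+\sqrt{\ln(\zeta^{-1})}\Big).$$
Apply Proposition 2.1 conditionally on $v_1,\dots,v_{2m}$, with $t=\ln(\zeta^{-1})$. It bounds the right-hand side of (8) by $\zeta$. $\square$

## 4 Group structured measurements in finite and infinite dimension

It remains to check that the measurements of Theorem 1.2 satisfy the hypotheses of Theorem 1.4. We do this first and prove Lemma 1.5 at the end of the section.

*Proof of Theorem 1.2.* The map $u$ is $(3\alpha(u),8d^4)$-incoherent. For $d=1$ this was observed after Definition 1.3, and for lattices it is Lemma 1.5. By iii), each $\sigma(g)$ is an isometry of $X$. Applying its adjoint to the finite set in Definition 1.3 shows that $u\sigma(g)$ is incoherent with the same parameters.

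Now apply Theorem 1.4 to $v_j=u\sigma(g_j)$. By iv), its conclusion is the required one. Condition (2) follows from (1), since $\ln(16md^4)\le4(1+\ln(md))$.

For completeness we verify separability and measurability when $H=L_2[0,1]$. Type 2 passes to quotients of $X^*$ and fails for $\ell_1$ and $\ell_\infty$. So $X$ contains no isomorphic copy of $c_0$ or $\ell_1$, and a Banach lattice with this property is reflexive [13, Theorem 1.c.5]. The adjoint of the injection $X\to H$ therefore has dense range in $X^*$. It follows that $X$ is separable and that $g\mapsto u(\sigma(g)x)$ is continuous for every $x\in X$. $\square$

The proof of Lemma 1.5 uses the functional calculus that already underlies the definition of $\alpha(u)$ [13, Theorem 1.d.1]. For elements $h_1,\dots,h_d$ of a Banach lattice, there is a linear, order-preserving map $f\mapsto f(h_1,\dots,h_d)$ on continuous positively homogeneous functions of $d$ variables that sends the $l$th coordinate function to $h_l$. In the complex case it is applied to real and imaginary parts. In a lattice of functions it is just pointwise substitution.

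*Proof of Lemma 1.5.* Let $\varepsilon$ be uniform on $\{-1,1\}^d$. Apply Carathéodory's theorem to $\mathbb E\,\varepsilon^{\otimes4}\in\mathbb R^{d^4}$. This gives a random sign vector $\xi$ that takes at most $d^4+1$ values and has the same moments of order four as $\varepsilon$. Since $\xi_1^2=1$, the moments of order two also agree. Thus $\xi_1,\dots,\xi_d$ are orthonormal, and for real or complex $\theta\in\ell_2^d$,
$$\theta=\mathbb E\,\langle\xi,\theta\rangle\,\xi,\qquad\mathbb E|\langle\xi,\theta\rangle|^4\le3\|\theta\|_2^4 .$$

We replace the coefficients in this expansion by bounded ones. Let $\varphi_\xi(\theta)$ be the scalar of modulus at most $\|\theta\|_2$ nearest to $\langle\xi,\theta\rangle$, and let
$$\Lambda(\theta)=\theta-\mathbb E\,\varphi_\xi(\theta)\,\xi=\mathbb E\big(\langle\xi,\theta\rangle-\varphi_\xi(\theta)\big)\,\xi .$$
Both maps are continuous and positively homogeneous. Bessel's inequality and the bound $(a-b)_+\le a^2/(4b)$ for $b>0$ give, for $\theta\ne0$,
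$$\|\Lambda(\theta)\|_2\le\Big(\mathbb E\big(|\langle\xi,\theta\rangle|-\|\theta\|_2\big)_+^2\Big)^{1/2}\le\frac{\big(\mathbb E|\langle\xi,\theta\rangle|^4\big)^{1/2}}{4\|\theta\|_2}\le\frac{\|\theta\|_2}2 .$$
Let $\Lambda^k$ be the $k$th iterate of $\Lambda$. The series $f_\xi=\sum_{k\ge0}\varphi_\xi\circ\Lambda^k$ converges uniformly on bounded sets. Its sum is continuous and positively homogeneous, and
$$|f_\xi(\theta)|\le2\|\theta\|_2,\qquad\mathbb E\,f_\xi(\theta)\,\xi=\sum_{k\ge0}\big(\Lambda^k(\theta)-\Lambda^{k+1}(\theta)\big)=\theta. \tag{9}$$

In the lattice $X^*$, set $h_l=u^*(e_l)$ and $b_\xi=f_\xi(h_1,\dots,h_d)$. By (9), $\|b_\xi\|_{X^*}\le2\alpha(u)$ and $h_l=\mathbb E\,\xi_lb_\xi$. For $z\in B_2^d$ we obtain
$$u^*z=\mathbb E\,\langle z,\xi\rangle\,b_\xi,\qquad\mathbb E|\langle z,\xi\rangle|\le1 .$$
Hence $u^*(B_2^d)$ lies in the convex hull of the functionals $\pm b_\xi$ in the real case, and of $(\pm1\pm\mathrm i)b_\xi$ in the complex case. There are at most $4(d^4+1)\le8d^4$ of them, each of norm at most $2\sqrt2\,\alpha(u)\le3\alpha(u)$. $\square$
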